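# Lazy Training Squares the Width of Two-layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what a two-layer network can learn at each polynomial width, for two data distributions in dimension $d$:

1. Gaussian inputs, with a response that is a nonlinear function $g$ of an unknown high-rank quadratic form;
2. two centered Gaussians with different covariances, with the class label as the response.

For every integer $\ell\ge1$ and $d^\ell\ll N\ll d^{\ell+1}$ neurons, we compute the limiting risk of the random features model (RF), of the neural tangent model (NT), and of the best two-layer network (NN). The last equals the risk of the best degree-$\ell$ polynomial in the quadratic form. No choice of activations or weights improves on it. When the response is correlated with the quadratic form, a ReLU network attains this optimum up to $O(1/\alpha)$ after one gradient step on $\alpha d^2$ samples, followed by SGD on the output layer.

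In particular, a polynomial $g$ of degree $m$ requires width $d^m$ after training, against $d^{2m-1}$ for NT and $d^{2m}$ for RF. For the mixture, NN is strictly better than NT for every $\ell\ge3$, and no polynomial width reaches the Bayes risk. The sampling noise of the gradient step is needed: with the population gradient, the same procedure is in general suboptimal.

## 1 Introduction

Let $(x,y)\in\mathbb R^d\times\mathbb R$ be a random input and response, and measure a predictor by $R(f)=\mathbb E(y-f(x))^2$. With $\sigma(z)=\max(z,0)$, the two-layer networks of width $N$ form the class
$$\mathcal F_{\mathsf{NN},N}=\Big\{c+\sum_{i=1}^N a_i\sigma(\langle w_i,x\rangle+b_i):\ c,a_i,b_i\in\mathbb R,\ w_i\in\mathbb R^d\Big\}.$$
Lazy training keeps the first layer near its random initialization. Draw $w_i\sim\mathrm{Unif}(\mathbb S^{d-1})$ and $b_i\sim\mathrm{Unif}[-1,1]$ independently. Freezing this layer, or linearizing in it, gives
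$$\mathcal F_{\mathsf{RF},N}=\Big\{c+\sum_{i=1}^N a_i\sigma(\langle w_i,x\rangle+b_i):\ c,a_i\in\mathbb R\Big\},$$
$$\mathcal F_{\mathsf{NT},N}=\Big\{f+\sum_{i=1}^N(\langle v_i,x\rangle+e_i)\,\sigma'(\langle w_i,x\rangle+b_i):\ f\in\mathcal F_{\mathsf{RF},N},\ v_i\in\mathbb R^d,\ e_i\in\mathbb R\Big\}.$$
Write $R_{\mathsf M,N}=\inf\{R(f):f\in\mathcal F_{\mathsf M,N}\}$ for $\mathsf M\in\{\mathsf{RF},\mathsf{NT},\mathsf{NN}\}$.

Ghorbani, Mei, Misiakiewicz and Montanari [GMMM19] compared the three regimes for $N$ proportional to $d$, on quadratic targets and on a mixture of two centered Gaussians. With quadratic activations, they showed that NN beats NT when $N<d$ and that, for quadratic targets, SGD finds the best network. For $N\ge d$ the two risks coincide, and for the mixture both stay above the Bayes risk. They asked whether the advantage survives in wider networks.

Many examples separating NN from NT are now known. They leave open the following question.

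> *At a given width $N\gg d$, what is the risk of the best two-layer network, does gradient training reach it, and how far behind are the lazy models?*

Our lower bounds do not depend on the activation. They hold for the enlarged classes $\overline{\mathcal F}_{\mathsf M,N}$, whose elements are
$$\sum_{i\le N}\psi_i(\langle w_i,x\rangle)\quad(\mathsf{NN},\mathsf{RF}),\qquad \sum_{i\le N}\big[\psi_i(\langle w_i,x\rangle)+\langle v_i,x\rangle\tilde\psi_i(\langle w_i,x\rangle)\big]\quad(\mathsf{NT}).$$
Here $\psi_i,\tilde\psi_i$ are arbitrary measurable functions of at most exponential growth, with no uniformity in $i$ or $d$. The $w_i$ are free for NN and random for RF and NT.

### 1.1 Summary of main results

Let $B$ be symmetric, with $\|B\|_F^2=d$ and bounded operator norm. Put
$$q_A(x)=\frac{\langle x,Ax\rangle-\operatorname{Tr}A}{\sqrt{2d}},\qquad q=q_B .$$
We study two models.

- **(qf)** Function of a quadratic form: $x\sim\mathsf N(0,I)$ and $y=g(q(x))-\mathbb E g(q(x))$.
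- **(mg)** Mixture of Gaussians: $y$ is uniform on $\{\pm1\}$ and $x\,|\,y\sim\mathsf N(0,I+y\Delta)$, where $\Delta=s\sqrt{2/d}\,B$ and $s>0$ is fixed.

Linear $g$ gives the quadratic model of [GMMM19], and (mg) is their mixture with identity average covariance.

Let $B_\circ$ be the traceless part of $B$, rescaled so that $\|B_\circ\|_F^2=d$. Then $q$ is a combination of the radial statistic $q_0=q_I$ and the anisotropic statistic $q_1=q_{B_\circ}$. Each regime acts as polynomial regression on $(q_0,q_1)$. The monomial $q_0^jq_1^k$ becomes available when $N$ passes $d^{\,e_{\mathsf M}(j,k)}$, where
$$e_{\mathsf{RF}}(j,k)=j+2k,\qquad e_{\mathsf{NT}}(j,k)=j+k+(k-1)_+,\qquad e_{\mathsf{NN}}(j,k)=j+k. \tag{1}$$

*Random features* pay a factor $d^2$ in width for each power of $q_1$.

*The neural tangent model* saves one factor $d$, once. This is why it has the same threshold $N\asymp d$ as NN on quadratic targets.

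*Trained networks* save a factor $d$ on every power of $q_1$, and no two-layer network can save more. Order $d^2$ samples suffice to learn a nearly optimal first layer, whatever the exponent $\ell$.

Three restrictions should be stated. We do not compute the risk in the critical windows $N\asymp d^\ell$. Our training procedure is layer-wise, and we prove nothing about simultaneous SGD on both layers. In (qf), the training result requires $g$ to have a nonzero linear Hermite coefficient.

### 1.2 Further related work

For inputs on the sphere, [GMMM21] showed that RF and NT fit polynomials whose degree grows in steps with $\log N/\log d$. The transitions for RF are described in [HLM24]. Theorems 1 and 2 are Gaussian counterparts of those steps for our targets, in which the radial statistic has its own, lower cost. Our main contribution concerns NN.

Separations for targets that depend on a few directions appear in [YS19, BES+22, DLS22]. Such targets can be approximated at a width independent of $d$. We take the large first gradient step from [BES+22, DLS22] and the redrawing of biases from [DLS22].

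For high-rank targets, sharp results and predictions are available for quadratic networks [ETZK25, BEVW25, MBB26] and for general activations at width proportional to $d$ [BCN+25, ZBG26]. To our knowledge, the optimal risk had not been determined, or shown to be reachable by training, across all polynomial widths. The view of feature learning as learning a weight covariance appears in [GMMM19] and is developed in [GMRM23].

The closest lower bounds come from depth separation. Daniely [Dan17] related two-layer approximation of $g(\langle x,x'\rangle)$ to polynomial approximation of $g$. Nichani, Damian and Lee [NDL23] adapted this to $g(\langle x,Ax\rangle)$. Both bounds constrain the size of the weights, and neither determines the width exponent. Eldan and Shamir [ES16] allow arbitrary weights, for a specially constructed distribution. Three-layer networks learn such targets efficiently [NDL23, WNL24], so our optimality claims concern two layers only.

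Several ingredients are classical. Lemma 3 is a quantitative form of the catalecticant bound for powers of a quadratic form [Rez92]. Lemma 4 combines that idea with a dimension count, as in [HSSV21]. The upper bounds use Maurey's sampling argument [Bar93].

## 2 Main results: functions of a quadratic form

All limits are taken as $d\to\infty$, and $G$ denotes a standard normal variable. We assume:

- **A1.** $\|B\|_{\rm op}$ is bounded, $\|B\|_F^2=d$, and the empirical spectral distribution of $B$ converges to a law $\mathcal D$ that is not a point mass.
- **A2.** $g$ is locally Lipschitz, $g'$ has polynomial growth, and $\mathbb Eg(G)=0$.
- **A3.** For a fixed integer $\ell\ge1$, $N/d^\ell\to\infty$ and $N/d^{\ell+1}\to0$.

Let $\mu$ be the mean of $\mathcal D$, so that $\mu^2=\lim\operatorname{Tr}(B)^2/(d\|B\|_F^2)<1$. Put $g_m=\mathbb E[g(G)\mathrm{He}_m(G)]/\sqrt{m!}$, and let $L_m\sim\mathrm{Binomial}(m,1-\mu^2)$.

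### 2.1 Random features

**Theorem 1.** *In model (qf), under A1–A3,*
$$R_{\mathsf{RF},N}\to\sum_{m\ge1}g_m^2\;\mathbb P(m+L_m>\ell)\quad\text{in probability.}$$
*The infimum over $\overline{\mathcal F}_{\mathsf{RF},N}$ has the same limit.*

For $g(z)=z$ and $\ell=1$ the limit is $1-\mu^2$, which is the large-$N/d$ value in [GMMM19].

### 2.2 Neural tangent

**Theorem 2.** *In model (qf), under A1–A3,*
$$R_{\mathsf{NT},N}\to\sum_{m\ge1}g_m^2\;\mathbb P\big(m+(L_m-1)_+>\ell\big)\quad\text{in probability.}$$
*The infimum over $\overline{\mathcal F}_{\mathsf{NT},N}$ has the same limit.*

### 2.3 Neural network

**Theorem 3.** *In model (qf), under A1–A3,*
$$R_{\mathsf{NN},N}\to\sum_{m>\ell}g_m^2 .$$
*The infimum over $\overline{\mathcal F}_{\mathsf{NN},N}$ has the same limit. If $B\succeq0$, so does the RF risk, in probability, when the $w_i$ are normalized draws from $\mathsf N(0,B)$.*

Thus the weight covariance that [GMMM19] found to be optimal among random features is, under A3, optimal among all two-layer networks. That covariance depends on the unknown $B$. The following procedure uses only data.

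**First layer.** Draw $w_i,b_i$ as above and $a_i\sim\mathrm{Unif}[-1,1]$. Given $n_1$ samples, set
$$\hat w_i=w_i+a_i\frac{\sqrt d}{n_1}\sum_{t=1}^{n_1}y_tx_t\,\chi_{b_i}(\langle w_i,x_t\rangle),\qquad \chi_b(z)=\frac{\sigma'(b+z)-\sigma'(b-z)}2, \tag{2}$$
and $w_i^+=\hat w_i/|\hat w_i|$. This is one projected gradient step of size $\sqrt d$ on the loss $\frac12(y-f)^2$. The network's initial output is subtracted, and the batch is augmented by the symmetry $(x,y)\mapsto(-x,y)$.

**Second layer.** Draw new biases $b_i^+\sim\mathrm{Unif}[-1,1]$, and let
$$J(x)=\big(1,\ N^{-1/2}\sigma(\langle w_i^+,x\rangle+b_i^+)_{i\le N}\big).$$
Starting from $\vartheta_0=0$, run one-pass SGD on $n_2$ fresh samples:
$$\vartheta_{t+1}=\vartheta_t+\varepsilon\,\big(y_t-\langle\vartheta_t,J(x_t)\rangle\big)J(x_t).$$
The output is $\hat f=n_2^{-1}\sum_{t<n_2}\langle\vartheta_t,J\rangle\in\mathcal F_{\mathsf{NN},N}$. We assume:

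- **A4.** $n_1/d^2\to\alpha\in[1,\infty)$, $\ n_2\le d^{\ell+1}$, $\ \varepsilon\to0$, and $\varepsilon n_2/d^\ell\to\infty$.

A suitable $\varepsilon$ exists as soon as $n_2\gg d^\ell$.

**Theorem 4.** *In model (qf), assume A1–A4 and $g_1\ne0$. There is a constant $C=C(g,\ell)$ such that, for every $\eta>0$,*
$$\limsup_{d\to\infty}\ \mathbb P\big(R(\hat f)-R_{\mathsf{NN},N}>\eta\big)\le\frac C{\alpha\eta}. \tag{3}$$

For comparison, rotation-invariant kernel methods on the sphere need about $d^{2\ell}$ samples to fit a harmonic polynomial of degree $2\ell$ [GMMM21].

The limits $d\to\infty$ and $\alpha\to\infty$ in (3) cannot be exchanged.

**Proposition 1.** *In the setting of Theorem 4, suppose that $\ell\ge2$, $g_\ell\neq0$, and the support of $\mathcal D$ has at least three points. Replace the sample average in (2) by its expectation. Then, for some $\eta>0$, we have $R(\hat f)\ge R_{\mathsf{NN},N}+\eta$ with probability tending to one.*

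Informally, after the step a neuron behaves like a Gaussian vector with covariance proportional to $\Gamma=(\kappa I+\theta B)^2+\nu I$. The scalars depend on $(a_i,b_i)$, and $\nu$ comes from the sampling noise. A group of many more than $d^m$ such neurons can compute the degree-$m$ Hermite polynomial of $q_\Gamma$.

With noise, the matrices $\Gamma$ fill an open set of directions in $\mathrm{span}(I,B,B^2)$, and the output layer extrapolates to $\Gamma=B$. Without noise, they lie on a conic that does not contain $B$.

When $\mu=0$, Theorems 1–3 read
$$R_{\mathsf M,N}\to\sum_{m>m_{\mathsf M}}g_m^2,\qquad m_{\mathsf M}=\begin{cases}\lfloor\ell/2\rfloor&\mathsf M=\mathsf{RF},\\ \lfloor(\ell+1)/2\rfloor&\mathsf M=\mathsf{NT},\\ \ell&\mathsf M=\mathsf{NN}.\end{cases}$$

## 3 Main results: mixture of Gaussians

The limits are expressed through a low-dimensional problem. Let $Y$ be uniform on $\{\pm1\}$ and $Q=sY+G$, with $G$ independent of $Y$. With a further independent standard normal $G'$, put
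$$Q_0=\mu Q+\sqrt{1-\mu^2}\,G',\qquad Q_1=\sqrt{1-\mu^2}\,Q-\mu G' .$$
Let $\mathcal P_{\mathsf M}(\ell)=\mathrm{span}\{z_0^jz_1^k:e_{\mathsf M}(j,k)\le\ell\}$, and define
$$\mathcal R_{\mathsf M}(\ell)=\min_{p\in\mathcal P_{\mathsf M}(\ell)}\mathbb E\big(Y-p(Q_0,Q_1)\big)^2. \tag{4}$$
For NN, averaging over $G'$ shows that the minimizer is a polynomial $p_\ell(Q)$ of degree at most $\ell$ in $Q$ alone.

**Theorem 5.** *In model (mg), under A1 and A3, $R_{\mathsf M,N}\to\mathcal R_{\mathsf M}(\ell)$ in probability for each $\mathsf M\in\{\mathsf{RF},\mathsf{NT},\mathsf{NN}\}$. The infimum over $\overline{\mathcal F}_{\mathsf M,N}$ has the same limit.*

**Theorem 6.** *In model (mg), under A1, A3 and A4, the trained network satisfies (3) with $C=C(s,\ell)$. If $\ell\ge3$ is odd and the support of $\mathcal D$ has at least three points, the conclusion of Proposition 1 also holds.*

For $\ell=1$, (4) gives $1/(1+\mu^2s^2)$ for RF and $1/(1+s^2)$ for NT and NN. Since $s^2=\|\Delta\|_F^2/2$, these are the plateaus found in [GMMM19]. The agreement between NT and NN ends at width $d^3$.

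**Corollary 1.** *The Bayes risk converges to $\mathcal R_*=1-\mathbb E\tanh^2(sQ)$. For every $\ell\ge3$,*
$$\mathcal R_*<\mathcal R_{\mathsf{NN}}(\ell)<\mathcal R_{\mathsf{NT}}(\ell)\le\mathcal R_{\mathsf{RF}}(\ell).$$
*The sequence $\mathcal R_{\mathsf{NN}}(\ell)$ drops strictly at each odd $\ell$, is unchanged at each even $\ell$, and tends to $\mathcal R_*$.*

## A Technical background

### A.1 Notations

Let $\gamma=\mathsf N(0,I_d)$ and $\tau(A)=\operatorname{Tr}(A)/d$. The norms $\|\cdot\|_\gamma$ and $\|\cdot\|_P$ are those of $L^2$ under $\gamma$ and under the law of $x$. Tensors carry the Frobenius norm. The standard normal density and distribution function are $\phi$ and $\Phi$. Constants never depend on $d$ or $N$.

We write $Z=O_*(\epsilon_d)$ if $(\mathbb E|Z|^p)^{1/p}=O(\epsilon_d)$ for every fixed $p<\infty$. All $L^p$ norms, $1\le p<\infty$, of a Gaussian polynomial of bounded degree are comparable [Jan97]. In particular, for independent uniform unit vectors $w,\tilde w$,
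$$|Aw|=O_*\Big(\frac{\|A\|_F}{\sqrt d}\Big),\qquad \langle w,A\tilde w\rangle=O_*\Big(\frac{\|A\|_F}d\Big),\qquad\langle w,Aw\rangle=\tau(A)+O_*\Big(\frac{\|A\|_F}d\Big).$$

### A.2 Hermite polynomials

For an $r$-tensor $T$, let $\mathsf H_r(T)$ be the associated Hermite polynomial. It is linear in $T$, depends only on the symmetrization $\operatorname{Sym}T$, and satisfies $\mathsf H_r(w^{\otimes r})=\mathrm{He}_r(\langle w,x\rangle)$ for unit $w$. Different degrees are orthogonal, and
$$\langle\mathsf H_r(S),\mathsf H_r(T)\rangle_\gamma=r!\,\langle\operatorname{Sym}S,T\rangle .$$
Bessel's inequality in degree two gives
$$\|\mathbb E_\gamma[hxx^{\mathsf T}]-(\mathbb E_\gamma h)I\|_F\le\sqrt2\,\|h\|_\gamma. \tag{5}$$
Define
$$\mathsf W(A_1,\dots,A_m)=(2d)^{-m/2}\,\mathsf H_{2m}(A_1\otimes\cdots\otimes A_m).$$
Let $\mathsf W_{jk}$ be the case of $j$ copies of $I$ and $k$ copies of $B_\circ$.

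**Lemma 1.** *For symmetric matrices of bounded operator norm, under $\gamma$,*
$$q_A\mathsf W(A_1,\dots,A_m)=\mathsf W(A,A_1,\dots,A_m)+\sum_i\tau(AA_i)\,\mathsf W\big((A_{i'})_{i'\ne i}\big)+O_*(d^{-1/2}). \tag{6}$$
*Consequently $\mathsf W_{jk}=\mathrm{He}_j(q_0)\mathrm{He}_k(q_1)+O_*(d^{-1/2})$ and $\mathsf W(B,\dots,B)=\mathrm{He}_m(q)+O_*(d^{-1/2})$. The pair $(q_0,q_1)$ converges to $\mathsf N(0,I_2)$ with all moments.*

*Proof.* By the product formula [Jan97], the left side of (6) is a sum over the ways of contracting zero, one or two indices of $A$ with indices of the $A_i$.

- No contraction gives the first term.
- Contracting both indices with the same $A_i$ gives the sum.
- A single contraction gives $(2d)^{-1/2}$ times a $\mathsf W$ with an argument $AA_i$.
- Contracting with two different matrices gives $(2d)^{-1}$ times a $\mathsf W$ with an argument $A_iAA_{i'}$.

Every $\mathsf W$ whose arguments have bounded operator norm is $O_*(1)$, so (6) follows. It is the Hermite three-term recursion, and $\tau(B_\circ)=0$, $\tau(B_\circ^2)=\tau(B^2)=1$. The two identities follow by induction. Their expectations give the limiting moments. ∎

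### A.3 The two data models

We treat both models together. For (qf), let $Q$ be standard normal and $Y=g(Q)$. Define $Q_0,Q_1$, $\mathcal R_{\mathsf M}(\ell)$ and $p_\ell$ from $(Y,Q)$ as in Section 3. Put $\beta=\mathbb E[YQ]$, which is $g_1$ in (qf) and $s$ in (mg).

For $r=0,1,2$, define $u_r$ by $\mathbb E[y^rf(x)]=\langle u_r,f\rangle_\gamma$. Its analogue for $(Y,Q)$ is $U_r=g^r$ in (qf), and $U_r(z)=\frac12e^{-s^2/2}(e^{sz}+(-1)^re^{-sz})$ in (mg).

**Lemma 2.** *In both models:*

(a) *Under $\gamma$, the variables $u_r$, $1/u_0$ and $e^{|q_0|+|q_1|}$ are $O_*(1)$. Moreover $u_r-U_r(\mu q_0+\sqrt{1-\mu^2}\,q_1)\to0$ in every $L^p(\gamma)$.*

(b) *There is $\lambda=1+O(1/d)$ such that the pair $(\lambda x,y)$ satisfies (a) and has $u_0\ge c>0$ everywhere.*

(c) *If $V$ has a fixed number of columns and $V^{\mathsf T}V\to\Sigma$, then $(y,V^{\mathsf T}x)$ converges in law to $Y$ together with an independent $\mathsf N(0,\Sigma)$ vector.*

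(d) *$\|\sqrt d\,\mathbb E[yxx^{\mathsf T}]-\sqrt2\,\beta_dB\|_F=O(1)$ for some $\beta_d\to\beta$.*

*Proof.* Diagonalizing $A$ shows that $e^{|q_A|}=O_*(1)$ when $\|A\|_{\rm op}$ is bounded.

Consider (qf). Part (a) follows from continuity and uniform integrability, and (b) holds with $\lambda=1$. For (c), let $\Pi$ project onto the orthogonal complement of the columns of $V$. Then $q=q_{\Pi B\Pi}+O_*(d^{-1/2})$, and $q_{\Pi B\Pi}$ is independent of $V^{\mathsf T}x$. For (d), integration by parts and $\mathbb Ey=0$ give
$$\sqrt d\,\mathbb E[yxx^{\mathsf T}]=\sqrt2\,\mathbb E[g'(q)xx^{\mathsf T}]B.$$
Apply (5), with $\beta_d=\mathbb Eg'(q)$. Pairing with $B$ gives $\beta_d=\mathbb E[yq]+O(d^{-1/2})\to\beta$.

Consider (mg). Parts (c) and (d) are immediate. For any $\lambda=1+O(1/d)$, put $\Sigma_y=\lambda^2(I+y\Delta)$ and $K_y=I-\Sigma_y^{-1}$. Then $\|K_y-y\Delta\|_{\rm op}=O(1/d)$. The density $\Lambda_y$ of $\mathsf N(0,\Sigma_y)$ with respect to $\gamma$ satisfies
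$$\log\Lambda_y=\tfrac12\big(\langle x,K_yx\rangle-\operatorname{Tr}K_y\big)-\tfrac14\operatorname{Tr}K_y^2+O(d^{-1/2})=ysq-\tfrac{s^2}2+O_*(d^{-1/2}).$$
The first expression shows that $\Lambda_y^{\pm1}=O_*(1)$. Since $u_r=\frac12(\Lambda_++(-1)^r\Lambda_-)$, part (a) follows.

For (b), take $\lambda^2=(1-\|\Delta\|_{\rm op}^2)^{-1}$. Then $K_++K_-\succeq0$, so
$$u_0\ge\sqrt{\Lambda_+\Lambda_-}\ge\det(\Sigma_+\Sigma_-)^{-1/4}\ge\lambda^{-d}\ge c.\qquad∎$$

## B Proofs for the optimal risks

### B.1 Correlation bounds

Let $m\ge1$, and write the degree-$2m$ component of $f$ as $\mathsf H_{2m}(S)$ with $S$ symmetric. Then $(2m)!\,\|S\|^2\le\|f\|_\gamma^2$, and
$$\langle f,\mathsf W(A_1,\dots,A_m)\rangle_\gamma=(2m)!\,(2d)^{-m/2}\langle S,A_1\otimes\cdots\otimes A_m\rangle. \tag{7}$$
For $f$ in an enlarged class, expand each activation in Hermite polynomials, after splitting $v_i$ into its components along and orthogonal to $w_i$. This gives
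$$S=\sum_{i\le N}c_iw_i^{\otimes2m}\quad(\mathsf{NN},\mathsf{RF}),\qquad S=\sum_{i\le N}\operatorname{Sym}\big(w_i^{\otimes(2m-1)}\otimes\tilde v_i\big)\quad(\mathsf{NT}) \tag{8}$$
for some scalars $c_i$ and vectors $\tilde v_i$.

**Lemma 3.** *For every $f$ in any of the three enlarged classes,*
$$\langle f,\mathsf W(A_1,\dots,A_m)\rangle_\gamma^2\le(2m)!\,\frac{2N}{(2d)^m}\,\|f\|_\gamma^2\prod_i\|A_i\|_{\rm op}^2 .$$

*Proof.* Reshape both tensors in (7) into $d^m\times d^m$ matrices, sending one index of each $A_i$ to the rows and the other to the columns. The second tensor becomes a Kronecker product, with operator norm $\prod_i\|A_i\|_{\rm op}$. By (8), $S$ becomes a matrix of rank at most $2N$, whose nuclear norm is therefore at most $\sqrt{2N}\|S\|$. ∎

**Lemma 4.** *Let $k\ge1$. Put $D=N$ for RF and $D=Nd$ for NT. Then*
$$\mathbb E\sup_{0\ne f\in\overline{\mathcal F}_{\mathsf M,N}}\frac{\langle f,\mathsf W_{jk}\rangle_\gamma^2}{\|f\|_\gamma^2}\le C\Big(\frac D{d^{\,j+2k}}+\frac1d\Big).$$

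*Proof.* Put $m=j+k$ and $r=j+2k$.

**Step 1. An unbalanced reshaping.** For $\mathbf i\in[d]^j$, let $e_{\mathbf i}$ be the corresponding basis tensor. Let $S_{\mathbf i}$ be the $r$-tensor obtained by contracting $S$ with $e_{\mathbf i}$.

By (8), every $S_{\mathbf i}$ lies in a space $\mathcal V$ that does not depend on $f$. For RF it is the span of the $w_i^{\otimes r}$. For NT it is the span of all $\operatorname{Sym}(w_i^{\otimes(r-1)}\otimes v)$, $v\in\mathbb R^d$. In both cases $\dim\mathcal V\le D$, and the law of $\mathcal V$ is rotation invariant. With $T_{\mathbf i}=\operatorname{Sym}(e_{\mathbf i}\otimes B_\circ^{\otimes k})$,
$$\langle S,I^{\otimes j}\otimes B_\circ^{\otimes k}\rangle^2=\Big(\sum_{\mathbf i}\langle S_{\mathbf i},T_{\mathbf i}\rangle\Big)^2\le\|S\|^2\sum_{\mathbf i}\|P_{\mathcal V}T_{\mathbf i}\|^2. \tag{9}$$

**Step 2. The tensor $T=T_{\mathbf i}$ is nearly traceless.** We have $\|T\|\le d^{k/2}$. Also $\|\operatorname{tr}T\|\le d^{k/2}$, where $\operatorname{tr}$ contracts two indices. Indeed, contracting the two indices of one $B_\circ$ gives zero. Any other contraction joins two different factors and is bounded by Cauchy–Schwarz.

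Decompose orthogonally $T=T^\circ+T'$, with $T^\circ$ traceless and $T'=\operatorname{Sym}(I\otimes Z)$, $Z$ symmetric. Expanding the symmetrization writes $\|T'\|^2$ as an average of terms equal to $d\|Z\|^2$, $\|Z\|^2$ or $\|\operatorname{tr}Z\|^2$. Hence $\|T'\|^2\ge d\|Z\|^2/r!$. Since also $\|T'\|^2=\langle\operatorname{tr}T,Z\rangle$, we obtain $\|T'\|^2\le r!\,d^{k-1}$.

**Step 3. Averaging.** The traceless symmetric $r$-tensors form an irreducible representation of $O(d)$, of dimension at least $cd^r$. By Schur's lemma, the compression of $\mathbb EP_{\mathcal V}$ to this space is scalar. Its trace is at most $D$. Thus
$$\mathbb E\|P_{\mathcal V}T\|^2\le Cd^k\big(D/d^r+1/d\big).$$
Sum over the $d^j$ indices and use (7) and (9). ∎

### B.2 Lower bound

Let $p_{\mathsf M}$ be the minimizer in (4), and put $f_{\mathsf M}=p_{\mathsf M}(q_0,q_1)$.

**Proposition 2.** *In both models, there is $\epsilon_d\to0$ such that, for all $f\in\overline{\mathcal F}_{\mathsf M,N}$,*
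$$\big|R(f)-\mathcal R_{\mathsf M}(\ell)-\|f-f_{\mathsf M}\|_P^2\big|\le\epsilon_d\big(1+\|f-f_{\mathsf M}\|_P\big).$$
*The sequence $\epsilon_d$ is deterministic for NN. For RF and NT it tends to zero in probability.*

*Proof.* Replacing $x$ by $\lambda x$ preserves the enlarged classes and changes $q_0,q_1$ by $O_*(d^{-1/2})$. By Lemma 2(b), we may therefore assume $\|f\|_\gamma\le C\|f\|_P$ for all $f$.

Put $h=u_1-u_0f_{\mathsf M}$. Expanding the square,
$$R(f)=R(f_{\mathsf M})+\|f-f_{\mathsf M}\|_P^2+2\langle h,f_{\mathsf M}\rangle_\gamma-2\langle h,f\rangle_\gamma .$$
Lemmas 1 and 2(a) give $R(f_{\mathsf M})\to\mathcal R_{\mathsf M}(\ell)$. They also give $\|h-h_\infty(q_0,q_1)\|_\gamma\to0$, where
$$h_\infty(z_0,z_1)=U_1(z)-U_0(z)\,p_{\mathsf M}(z_0,z_1),\qquad z=\mu z_0+\sqrt{1-\mu^2}\,z_1 .$$
The normal equations for (4) say that $h_\infty\perp\mathcal P_{\mathsf M}(\ell)$ in $L^2(\mathsf N(0,I_2))$. In particular $\langle h,f_{\mathsf M}\rangle_\gamma\to0$.

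Since $e_{\mathsf M}$ is increasing in each argument, $\mathcal P_{\mathsf M}(\ell)$ is spanned by the products $\mathrm{He}_j(z_0)\mathrm{He}_k(z_1)$ with $e_{\mathsf M}(j,k)\le\ell$. The Hermite expansion of $h_\infty$ thus contains only indices with $e_{\mathsf M}(j,k)\ge\ell+1$.

Fix $\eta>0$ and truncate this expansion with error below $\eta$. The function $h_\infty$ is continuous and grows at most exponentially, so the truncation error transfers to $(q_0,q_1)$ by weak convergence and uniform integrability. By Lemma 1, for large $d$, $h$ is within $2\eta$ in $L^2(\gamma)$ of a fixed finite combination of $\mathsf W_{jk}$. Each of these has $N=o(d^{\,e_{\mathsf M}(j,k)})$.

Apply Lemma 3 when $\mathsf M=\mathsf{NN}$ or $k=0$, and Lemma 4 otherwise. This gives $|\langle h,f\rangle_\gamma|\le(2\eta+o(1))\|f\|_\gamma$ uniformly in $f$. Finally $\|f\|_\gamma\le C(1+\|f-f_{\mathsf M}\|_P)$, and $\eta$ is arbitrary. ∎

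### B.3 Upper bound

**Lemma 5.** *Let $1\le m\le\ell$. Let $(c_i,v_i,w_i)_{i\le N}$ be i.i.d. given a $\sigma$-field $\mathcal G$, with $|w_i|=1$, $v_i\perp w_i$, and*
$$|c_1|+|v_1|=O_*(d^{\ell/2}),\qquad\langle w_1,w_2\rangle=O_*(d^{-1/2}).$$
*Let the $b_i$ be i.i.d. uniform on $[-1,1]$ and independent of all of these. Put*
$$F=\mathbb E\big[\mathsf H_{2m}\big(c_1w_1^{\otimes2m}+w_1^{\otimes(2m-1)}\otimes v_1\big)\,\big|\,\mathcal G\big].$$
*There is a bounded function $\omega$, depending only on $m$ and $\ell$, such that*
$$\hat F=\frac1N\sum_i\omega(b_i)\Big[c_i\,\sigma(\langle w_i,x\rangle+b_i)+\frac{\langle v_i,x\rangle}{2m}\,\sigma'(\langle w_i,x\rangle+b_i)\Big]$$
*satisfies $\mathbb E\|\hat F-F\|_P^2\le Cd^\ell/N+o(1)$.*

*Proof.* **Step 1. Shaping the activation.** Let $K=4\ell+2$ and $\bar\sigma(b)=\mathbb E\sigma(G+b)$. Then $\mathbb E[\sigma(G+b)\mathrm{He}_r(G)]=\bar\sigma^{(r)}(b)$. Since $\bar\sigma''=\phi$, the functions $\bar\sigma^{(0)},\dots,\bar\sigma^{(K)}$ are linearly independent on $[-1,1]$. A suitable linear combination $\omega$ of them therefore satisfies
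$$\mathbb E_b[\omega(b)\sigma(z+b)]=\mathrm{He}_{2m}(z)+\xi(z),$$
where $\xi$ has no Hermite components of degree at most $K$. Both $\xi$ and $\xi'$ grow polynomially. Using this identity and its derivative, $\mathbb E[\hat F|\mathcal G]=F+\Xi$, where
$$\Xi=\mathbb E\Big[c_1\,\xi(\langle w_1,x\rangle)+\frac{\langle v_1,x\rangle}{2m}\,\xi'(\langle w_1,x\rangle)\,\Big|\,\mathcal G\Big].$$
Conditional independence gives $\mathbb E\|\hat F-F-\Xi\|_P^2\le Cd^\ell/N$.

**Step 2. The remainder.** Put $\varrho=\langle w_1,w_2\rangle$. The $\gamma$-inner product of $\xi(\langle w_1,x\rangle)$ and $\xi(\langle w_2,x\rangle)$ is at most $C|\varrho|^K$ in absolute value.

For $r\ge K$, the inner product of the two functions $\langle v_i,x\rangle\mathrm{He}_r(\langle w_i,x\rangle)/\sqrt{r!}$, $i=1,2$, equals
$$\varrho^r\langle v_1,v_2\rangle+r\varrho^{r-1}\langle v_1,w_2\rangle\langle v_2,w_1\rangle .$$
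Its absolute value is at most $|v_1||v_2|\big(|\varrho|^r+r|\varrho|^{r-1}(1-\varrho^2)\big)\le C|v_1||v_2||\varrho|^{K-1}$, uniformly in $r$.

Treating the two parts of $\Xi$ separately gives $\mathbb E\|\Xi\|_\gamma^2\le Cd^{\ell-(K-1)/2}$. Jensen's inequality gives $\mathbb E\|\Xi\|_{L^4(\gamma)}^4\le Cd^{2\ell}$. Hölder's inequality with exponents $(2,4,4)$, applied to $\Xi\cdot\Xi\cdot u_0$, yields
$$\mathbb E\|\Xi\|_P^2\le Cd^{\ell-(K-1)/4}\to0.\qquad∎$$

### B.4 Proofs of Theorems 1, 2, 3 and 5

Proposition 2 gives the lower bound $\mathcal R_{\mathsf M}(\ell)-o(1)$ on the enlarged classes. It remains to approximate $f_{\mathsf M}$ within $\mathcal F_{\mathsf M,N}$.

For a fixed first layer each class is linear, so we approximate one Hermite term at a time, using the same neurons. By Lemma 1, it suffices to obtain each relevant $\mathsf W$ as the function $F$ of Lemma 5, with $\mathcal G$ trivial.

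**Random features and neural tangent.** Let $e_{\mathsf M}(j,k)\le\ell$ and $m=j+k\ge1$. Write $w_i=z_i/|z_i|$ with $z_i\sim\gamma$, and put $h=\mathsf H_{2k}(B_\circ^{\otimes k})$. Gaussian integration by parts gives
$$\mathbb E_z\big[h(z)\langle z,x\rangle^{2m}\big]=C_1|x|^{2j}\langle x,B_\circ x\rangle^k,$$
$$\mathbb E_z\big[\langle\nabla h(z),x\rangle\langle z,x\rangle^{2m-1}\big]=C_2|x|^{2j}\langle x,B_\circ x\rangle^k\qquad(k\ge1),$$
where $C_1,C_2>0$ depend only on $j,k$. Both $h(z)$ and $|\nabla h(z)|$ are $O_*(d^{k/2})$.

For RF, and for NT when $k=0$, take $v_i=0$ and
$$c_i=C_1^{-1}(2d)^{-m/2}|z_i|^{2m}h(z_i)=O_*(d^{(m+k)/2}).$$
For NT when $k\ge1$, define $c_i$ and $v_i\perp w_i$ by
$$c_iw_i+v_i=C_2^{-1}(2d)^{-m/2}|z_i|^{2m-1}\nabla h(z_i)=O_*(d^{(m+k-1)/2}).$$
A symmetric tensor is determined by its polynomial, so $F=\mathsf W_{jk}$ in both cases. By (1), the coefficients are $O_*(d^{\ell/2})$.

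**Neural network.** Here $f_{\mathsf{NN}}=p_\ell(q)+o(1)$, so we need $\mathsf W(B,\dots,B)$ with $m\le\ell$ arguments. Let $\theta_i$ be uniform on a fixed interval on which $\|\theta B\|_{\rm op}\le1/2$. Draw $z_i\sim\mathsf N(0,I+\theta_iB)$ and put $w_i=z_i/|z_i|$. Then $\langle w_1,w_2\rangle=O_*(d^{-1/2})$, and
$$\mathbb E[\langle z_i,x\rangle^{2m}\mid\theta_i]=(2m-1)!!\,\big(|x|^2+\theta_i\langle x,Bx\rangle\big)^m .$$
Choose a polynomial $P$ with $\mathbb E[P(\theta)\theta^r]=\mathbf 1\{r=m\}$ for $0\le r\le m$. Take $v_i=0$ and
$$c_i=\frac{P(\theta_i)\,|z_i|^{2m}}{(2m-1)!!\,(2d)^{m/2}}=O_*(d^{m/2}).$$
This gives $F=\mathsf W(B,\dots,B)$. If $B\succeq0$, then $\operatorname{Tr}B\ge d/\|B\|_{\rm op}$, and the same argument works with $z_i\sim\mathsf N(0,B)$ and $P=1$.

**Evaluation in (qf).** We have shown that $R_{\mathsf M,N}\to\mathcal R_{\mathsf M}(\ell)$ in both models, which proves Theorem 5. In (qf), $(Q_0,Q_1)$ is standard normal and
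$$\mathrm{He}_m(Q)=\sum_k\binom mk\mu^{m-k}(1-\mu^2)^{k/2}\,\mathrm{He}_{m-k}(Q_0)\mathrm{He}_k(Q_1).$$
The $k$-th term carries a fraction $\mathbb P(L_m=k)$ of the squared norm. Hence
$$\mathcal R_{\mathsf M}(\ell)=\sum_mg_m^2\,\mathbb P\big(e_{\mathsf M}(m-L_m,L_m)>\ell\big),$$
which gives Theorems 1–3. ∎

### B.5 Proof of Corollary 1

By Lemma 2, $\mathbb E[y|x]=u_1/u_0=\tanh(sq)+o(1)$ in probability. This gives the limit $\mathcal R_*$. Polynomials are dense in $L^2$ of the law of $Q$, and $\tanh$ is not a polynomial. Thus $\mathcal R_{\mathsf{NN}}(\ell)$ exceeds $\mathcal R_*$ and tends to it.

Let $P_r$ be the monic orthogonal polynomials of the law of $Q$. By symmetry, $\mathbb E[YP_r(Q)]=0$ for even $r$. For odd degrees, $P_{2k+1}(z)=z\tilde P_k(z^2)$, where $\tilde P_k$ is orthogonal for the law of $Q^2$ weighted by $Q^2$. Write $\tanh(sz)=zF(z^2)$, with
$$F(v)=\sum_{i\ge0}\frac{2s}{s^2v+\pi^2(i+1/2)^2}.$$
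Then $(-1)^kF^{(k)}>0$ on $[0,\infty)$. Subtract from $F$ its interpolating polynomial at the $k$ zeros of $\tilde P_k$. Orthogonality and the interpolation remainder formula give
$$\mathbb E[YP_{2k+1}(Q)]=\frac1{k!}\,\mathbb E\big[Q^2\tilde P_k(Q^2)^2F^{(k)}(v_Q)\big]\ne0$$
for some $v_Q\ge0$.

So the risk drops exactly at odd $\ell$, and the degree $r$ of $p_\ell$ is the largest odd integer not exceeding $\ell$. The polynomial $p_{\mathsf{NN}}$ contains $z_1^r$, and $e_{\mathsf{NT}}(0,r)=2r-1>\ell$ when $\ell\ge3$. Since the minimizer in (4) is unique and $\mathcal P_{\mathsf{RF}}\subseteq\mathcal P_{\mathsf{NT}}\subseteq\mathcal P_{\mathsf{NN}}$, the inequalities follow. ∎

## C Proofs for gradient training

Throughout this appendix $\beta\neq0$. Constants may depend on $\alpha$ unless stated otherwise.

### C.1 Evaluation in a random direction

**Lemma 6.** *Let $w$ be uniform on the sphere. The function $h$ and the tensor $T$ below may be vector valued.*

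(a) *If $\xi$ has no Hermite components of degree below $K$, then for $p\ge2$ the $L^p$ norm of $w\mapsto\mathbb E_\gamma[h(x)\,\xi(\langle w,x\rangle)]$ is at most $C_K\|h\|_\gamma\|\xi(G)\|_{L^2}\,d^{-K/(2p)}$.*

(b) *For a symmetric tensor $T$ of fixed order $r\ge3$, $\ T[w^{\otimes r}]=O_*(\|T\|/d)$.*

*Proof.* (a) Normalize $\|\xi(G)\|_{L^2}=1$. The linear map sending $h$ to this function of $w$, composed with its adjoint, has a kernel bounded by $|\langle w,\tilde w\rangle|^K$. The Hilbert–Schmidt norm of that kernel is $O(d^{-K/2})$, which proves the case $p=2$. Interpolate with the pointwise bound $\|h\|_\gamma$.

(b) It suffices to bound the second moment. For $r\ge4$, use (a). For $r=3$ and $z\sim\gamma$,
$$\mathbb E|T[z^{\otimes3}]|^2=6\|T\|^2+9\|\operatorname{tr}T\|^2\le(6+9d)\|T\|^2.$$
Divide by $\mathbb E|z|^6\ge d^3$. ∎

Almost everywhere, $\chi_b(z)=\frac12\operatorname{sign}(z)\mathbf 1\{|z|>|b|\}$. This function is odd, and
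$$\mathbb E[\chi_b(G)G]=\phi(b),\qquad\mathbb E[\chi_b(G)\mathrm{He}_3(G)]=(b^2-1)\phi(b),\qquad\mathbb E\chi_b(G)^2=\tfrac12\Phi(-|b|).$$
For a given $p$, apply (b) to its Hermite components of degree between $3$ and $3p$, and (a) to the tail. This gives
$$\mathbb E_\gamma[h\,\chi_b(\langle w,x\rangle)]=\phi(b)\,\mathbb E_\gamma[h\,\langle w,x\rangle]+O_*(\|h\|_\gamma/d). \tag{10}$$

### C.2 Two neurons after the gradient step

For a neuron with initial parameters $(a,b)\in[-1,1]^2$, define
$$\theta=\sqrt2\,\beta_d\,a\,\phi(b),\qquad\kappa=1+\tfrac12\theta\,\tau(B)(b^2-1),\qquad\nu=\frac{a^2\,\mathbb EY^2\,\Phi(-|b|)}{2\alpha},$$
$$A=\kappa I+\theta B,\qquad\Gamma=A^2+\nu I,\qquad\delta=\frac{\mathbb EY^2}{2\alpha\beta^2}.$$
Let $\bar w$ be the expectation of $\hat w$ over the batch. Subscripts $1,2$ refer to two neurons, which have independent $w_1,w_2$ and share the batch.

**Lemma 7.** *Fix $(a_1,b_1)$ and $(a_2,b_2)$. The following hold, with moment bounds uniform in these parameters.*

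(a) *$\bar w_i=A_iw_i+O_*(d^{-1/2})$.*

(b) *$|\hat w_i|=O_*(1)$, and $\langle\hat w_i,B\hat w_i\rangle-\tau(B\Gamma_i)\to0$ in every $L^p$.*

(c) *$\sqrt d\,\langle\hat w_1,\hat w_2\rangle$ is $O_*(1)$ and converges in law to $\mathsf N(0,\mathcal K)$, where*
$$\mathcal K=\lim_{d\to\infty}\Big\{\tau(\Gamma_1\Gamma_2)+2\delta\theta_1\theta_2\big[\tau(A_1A_2)+\tau(A_1)\tau(A_2)\big]+\delta^2\theta_1^2\theta_2^2\Big\}.$$

(d) *$\langle w_1^+,w_2^+\rangle=O_*(d^{-1/2})$. The same holds for the normalized $\bar w_1,\bar w_2$.*

*Proof.* Write $n=n_1$, $\chi_i=\chi_{b_i}(\langle w_i,x\rangle)$ and $V_i=yx\chi_i$. Let $\mathbb E_x$ integrate over $(x,y)$, and put $X_i=V_i-\mathbb E_xV_i$. Uniformly in $w_i$ and in deterministic $v$, we have $\langle X_i,v\rangle=O_*(|v|)$ and $|X_i|=O_*(\sqrt d)$.

**Step 1. The mean.** Expand $u_1=\sum_r\mathsf H_r(T_r)$ with $T_r$ symmetric. Then $T_0=0$ and $2T_2=\mathbb E[yxx^{\mathsf T}]$. The product formula gives
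$$\frac1{r!}\,\mathbb E_x\big[yx\,\mathrm{He}_r(\langle w,x\rangle)\big]=(r+1)\,T_{r+1}[w^{\otimes r}]+T_{r-1}[w^{\otimes(r-1)}]\,w .$$
For a given $p$, expand $\chi_b$ up to degree $3p$. By Lemma 6(b), the terms that do not involve $T_2$ are $O_*(1/d)$. The tail is $O(1/d)$ in $L^p$ by Lemma 6(a), applied to $h=u_1x$, whose norm is $O(\sqrt d)$. Therefore
$$\mathbb E_xV=2\phi(b)\,T_2w+(b^2-1)\phi(b)\,\langle w,T_2w\rangle\,w+O_*(1/d).$$
Lemma 2(d) now gives (a), and also $|\mathbb E_xV_i|=O_*(d^{-1/2})$.

**Step 2. Quadratic forms.** By (5),
$$C_{ij}:=\mathbb E_x[X_iX_j^{\mathsf T}]=c_{ij}I+R_{ij},\qquad c_{ij}=\mathbb E_x[y^2\chi_i\chi_j],\qquad\|R_{ij}\|_F\le C .$$
By Lemma 2(c) and uniform integrability, $a_i^2c_{ii}/\alpha\to\nu_i$ and $c_{12}\to0$ in probability.

Let $X_{i,t}$ be the copy of $X_i$ on sample $t$, and put
$$\zeta_{i,t}=a_i\frac{\sqrt d}n\sum_{t'\le t}X_{i,t'},\qquad w_{i,t}=\bar w_i+\zeta_{i,t}.$$
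Thus $w_{i,n}=\hat w_i$. The Marcinkiewicz–Zygmund inequality gives $|\zeta_{i,t}|=O_*(1)$ and $\langle\zeta_{i,t},v\rangle=O_*(|v|/\sqrt d)$, conditionally on $w_1,w_2$.

Let $H\in\{I,B\}$. Given $w_i$, the variable $\langle\zeta_{i,t},H\zeta_{i,t}\rangle$ has mean $a_i^2\,t\,d\,n^{-2}\operatorname{Tr}(HC_{ii})$. Its variance is at most $Cd^2n^{-4}(nd^2+n^2d)=O(1/d)$. Hence, uniformly in $t\le n$,
$$\langle w_{i,t},Hw_{i,t}\rangle=\tau(HA_i^2)+\frac tn\,\nu_i\,\tau(H)+o(1)\quad\text{in }L^2. \tag{11}$$
Together with the moment bounds, this proves (b).

**Step 3. Decomposition of the inner product.** We have exactly
$$\sqrt d\,\langle\hat w_1,\hat w_2\rangle=\sqrt d\,\langle\bar w_1,\bar w_2\rangle+a_1a_2\frac{d^{3/2}}{n^2}\sum_t\langle X_{1,t},X_{2,t}\rangle+\mathcal M, \tag{12}$$
where
$$\mathcal M=\frac dn\sum_t\big(a_1\langle X_{1,t},w_{2,t-1}\rangle+a_2\langle X_{2,t},w_{1,t-1}\rangle\big).$$
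The error in (a) for each neuron is independent of the other neuron. So the first term in (12) is $\sqrt d\,\langle w_1,A_1A_2w_2\rangle+O_*(d^{-1/2})$.

The second term is within $O_*(d^{5/2}n^{-3/2})=O_*(d^{-1/2})$ of its mean given $w_1,w_2$. Up to $O(d^{-1/2})$, that mean is
$$a_1a_2\,\frac{d^2}n\,\sqrt d\;\mathbb E_\gamma[h\chi_1\chi_2],\qquad h=u_2\,|x|^2/d .$$
Applying (10) in $w_1$, then in $w_2$, and then using (5), we get
$$\mathbb E_\gamma[h\chi_1\chi_2]=\phi(b_1)\phi(b_2)\,(\mathbb E_\gamma h)\,\langle w_1,w_2\rangle+O_*(1/d).$$
Since $\mathbb E_\gamma h\to\mathbb EY^2$, the first two terms of (12) add up to
$$\sqrt d\,\big\langle w_1,(A_1A_2+\delta\theta_1\theta_2I)\,w_2\big\rangle \tag{13}$$
plus an error that vanishes in every $L^p$. The variable (13) is $O_*(1)$. It is asymptotically normal with variance $\lim\tau\big((A_1A_2+\delta\theta_1\theta_2I)^2\big)$.

**Step 4. The martingale.** The increments of $\mathcal M$ are $O_*(n^{-1/2})$, so $\mathcal M=O_*(1)$ by Burkholder's inequality. The sum of their conditional variances is
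$$\frac{d^2}{n^2}\sum_{t<n}\Big[a_1^2\langle w_{2,t},C_{11}w_{2,t}\rangle+a_2^2\langle w_{1,t},C_{22}w_{1,t}\rangle+2a_1a_2\langle w_{2,t},C_{12}w_{1,t}\rangle\Big]. \tag{14}$$
The matrix $R_{11}$ is independent of $w_2$, and $\zeta_{2,t}$ has conditional covariance at most $(C/d)I$. So $|R_{11}w_{2,t}|=O(d^{-1/2})$ in $L^2$, and likewise with the indices exchanged. The first two terms of (14) are therefore evaluated by (11) with $H=I$.

For the third term, $|C_{12}\zeta_{1,t}|$ and $|C_{12}^{\mathsf T}\zeta_{2,t}|$ tend to zero in $L^2$, uniformly in $t$. We may thus replace $w_{i,t}$ by $\bar w_i$. The pairs $(w_1,\bar w_1)$ and $(w_2,\bar w_2)$ are asymptotically orthogonal, and $\langle w_i,\bar w_i\rangle=\tau(A_i)+o(1)$. By Lemma 2(c), in probability and hence in $L^1$,
$$\langle\bar w_2,C_{12}\bar w_1\rangle=\mathbb E_x\big[y^2\chi_1\langle\bar w_1,x\rangle\,\chi_2\langle\bar w_2,x\rangle\big]+o(1)=\mathbb EY^2\,\phi(b_1)\phi(b_2)\,\tau(A_1)\tau(A_2)+o(1).$$
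So (14) converges in probability to the limit of
$$\nu_1\tau(A_2^2)+\nu_2\tau(A_1^2)+\nu_1\nu_2+2\delta\theta_1\theta_2\,\tau(A_1)\tau(A_2). \tag{15}$$

We use the martingale central limit theorem [HH80]: if the conditional variances sum to a constant $v$ in the limit, in probability, and the fourth moments of the increments have vanishing sum, then the martingale converges in law to $\mathsf N(0,v)$. Applied conditionally on $w_1,w_2$, it shows that $\mathcal M$ is asymptotically normal and asymptotically independent of (13). The variance of (13) plus (15) is $\mathcal K$. This proves (c).

**Step 5. Normalization.** We have
$$|\hat w_i|^2\ge|\bar w_i|^2+2\langle\bar w_i,\zeta_{i,n}\rangle=\tau(A_i^2)+O_*(d^{-1/2}).$$
Moreover $\tau(A^2)=(\kappa+\theta\tau(B))^2+\theta^2(1-\tau(B)^2)$ is bounded below uniformly, because $\kappa\to1$ as $\theta\to0$. So $|\hat w_i|$ and $|\bar w_i|$ are bounded below outside an event of probability $O(d^{-p})$, for every $p$. Part (d) follows from (c) and Step 3. ∎

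### C.3 Proofs of Theorem 4 and the first part of Theorem 6

**Step 1. Extrapolating to $B$.** Using the limiting values of the parameters, put
$$\rho(a,b)=(\rho_0,\rho_1,\rho_2)=(\kappa^2+\nu,\ 2\kappa\theta,\ \theta^2).$$
Then $\Gamma=\rho_0I+\rho_1B+\rho_2B^2$, $\ \theta A=\frac12\rho_1I+\rho_2B$ and $\theta^2=\rho_2$ are all linear in $\rho$. Hence $\mathcal K$ is a bilinear form in the vectors $\rho$ of the two neurons, and $\lim\tau(B\Gamma)$ is a linear form in $\rho$. At $\rho_*=(0,1,0)$ these forms take the values $1+\delta$ and $1$.

The monomials of degree $m$ in $\rho(a,b)$ are linearly independent functions of $(a,b)$. To see this, note that for $a\neq0$,
$$\frac\rho{\theta^2}=(u^2+v,\ 2u,\ 1),\qquad u=\frac1\theta+\frac\mu2(b^2-1),\qquad v=\frac{\delta\,\Phi(-|b|)}{2\phi(b)^2}.$$
The variable $v$ is a nonconstant continuous function of $b$ alone, and for each $b$ the variable $u$ ranges over an interval. A homogeneous polynomial that vanishes at all these points is zero.

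We can therefore choose a bounded function $k_m$ on $[-1,1]^2$ with $\mathbb E[k_m(a,b)\,\rho(a,b)^{\otimes m}]=\rho_*^{\otimes m}$. Let $\mathcal G$ be generated by the first batch, and put
$$c_i=\frac{d^m\,k_m(a_i,b_i)\,|\hat w_i|^{2m}}{(2m-1)!!\,(2d)^{m/2}},\qquad F_m=\mathbb E\big[c_1\,\mathsf H_{2m}\big((w_1^+)^{\otimes2m}\big)\,\big|\,\mathcal G\big].$$
Use $(2m)!=2^mm!\,(2m-1)!!$, Lemma 7(b,c), and dominated convergence in $(a_i,b_i)$. We obtain
$$\mathbb E\|F_m\|_\gamma^2=\frac{m!}{(2m-1)!!}\,\mathbb E\Big[k_m(a_1,b_1)\,k_m(a_2,b_2)\big(\sqrt d\,\langle\hat w_1,\hat w_2\rangle\big)^{2m}\Big]\to m!\,(1+\delta)^m,$$
$$\mathbb E\langle F_m,\mathsf W(B,\dots,B)\rangle_\gamma=m!\;\mathbb E\big[k_m(a_1,b_1)\,\langle\hat w_1,B\hat w_1\rangle^m\big]\to m! .$$
By Lemma 1,
$$\mathbb E\|F_m-\mathrm{He}_m(q)\|_\gamma^2\to m!\,\big((1+\delta)^m-1\big)=O(1/\alpha).$$
The difference is a polynomial of degree at most $2m$, so the bound $O(1/\alpha)$ also holds for $\|\cdot\|_P^2$.

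**Step 2. A good output layer exists.** We have $c_i=O_*(d^{m/2})$. By Lemma 7(d), Lemma 5 applies to the neurons $(w_i^+,b_i^+)$ with $v_i=0$. Sum over the Hermite components of $p_\ell$ and apply Proposition 2. With $L(\vartheta)=R(\langle\vartheta,J\rangle)$, this produces a vector $\vartheta_*$, independent of the second batch, such that
$$\mathbb E|\vartheta_*|^2=O(d^\ell),\qquad\mathbb EL(\vartheta_*)\le\mathcal R_{\mathsf{NN}}(\ell)+C/\alpha+o(1). \tag{16}$$
This $C$ depends only on $\ell$ and on $g$ or $s$.

**Step 3. SGD finds it.** Let $\hat\Gamma=N^{-1}\sum_iw_i^+(w_i^+)^{\mathsf T}$, which has trace one. By Lemma 7(d), $\mathbb E\|\hat\Gamma\|_F^2=O(1/d)$. So the event $\mathcal E=\{\|\hat\Gamma\|_F\le d^{-1/4}\}$ has probability tending to one. On $\mathcal E$, with respect to a fresh sample,
$$|J(x)|^2\le3+2\langle x,\hat\Gamma x\rangle=5+O_*(d^{-1/4}).$$
Splitting according to whether $|J|^2\le6$, we find a deterministic $\iota_d$, smaller than every inverse power of $d$, such that on $\mathcal E$, for all $\vartheta$,
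$$\mathbb E_x\big[(y-\langle\vartheta,J\rangle)^2|J|^2\big]\le6L(\vartheta)+\iota_d(1+|\vartheta|^2).$$

Put $D_t=\mathbb E[|\vartheta_t-\vartheta_*|^2\mathbf 1_{\mathcal E}]$, $\ \bar L_t=\mathbb E[L(\vartheta_t)\mathbf 1_{\mathcal E}]$ and $\bar L_*=\mathbb EL(\vartheta_*)$. Expanding one SGD step and using the convexity of $L$,
$$D_{t+1}\le(1+2\iota_d)D_t-\varepsilon(1-6\varepsilon)\bar L_t+\varepsilon\bar L_*+\iota_d(1+2D_0). \tag{17}$$
Since $n_2\le d^{\ell+1}$, this first gives $D_t\le2(D_0+\varepsilon n_2\bar L_*)+o(1)$ for all $t\le n_2$. Summing (17) and using Jensen's inequality then gives
$$(1-6\varepsilon)\,\mathbb E[R(\hat f)\mathbf 1_{\mathcal E}]\le\bar L_*+\frac{D_0}{\varepsilon n_2}+o(1)\le\mathcal R_{\mathsf{NN}}(\ell)+\frac C\alpha+o(1),$$
where the last inequality uses (16) and A4.

Finally, $R(\hat f)\ge R_{\mathsf{NN},N}$ and $R_{\mathsf{NN},N}\to\mathcal R_{\mathsf{NN}}(\ell)$. Markov's inequality gives (3). ∎

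### C.4 Proofs of Proposition 1 and the second part of Theorem 6

In both cases $\ell\ge2$ and $p_\ell$ has degree exactly $\ell$. For (mg) this was shown in Section B.5. The first layer is now $w_i^+=\bar w_i/|\bar w_i|$.

The Gram matrix of $I,B,B^2$ under $\tau$ has an invertible limit, because the support of $\mathcal D$ has at least three points. So their span contains matrices $Z_0,Z_1,Z_2$ of bounded operator norm with $\tau(Z_jB^k)=\mathbf 1\{j=k\}$ for $0\le j,k\le2$. Define
$$h=\mathsf W(Z_1,Z_1,Z_1,\dots,Z_1)-4\,\mathsf W(Z_0,Z_2,Z_1,\dots,Z_1),$$
with $\ell$ arguments in each term.

By Lemma 7(a), the three numbers $\langle w_i^+,Z_jw_i^+\rangle$ equal $(\kappa_i^2,\,2\kappa_i\theta_i,\,\theta_i^2)/\tau(A_i^2)$ up to $O_*(d^{-1/2})$. Since $(2\kappa\theta)^2=4\kappa^2\theta^2$, the leading terms cancel in (7), and
$$\big\langle\sigma(\langle w_i^+,\cdot\rangle+b_i^+),\,h\big\rangle_\gamma=O_*(d^{-(\ell+1)/2}).$$
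Inequality (17) remains valid for this first layer, by Lemma 7(d). With the comparison vector $\vartheta_*=0$, it shows that the averaged iterate has squared norm $O(\varepsilon n_2)=o(d^{\ell+1})$ in probability. By Cauchy–Schwarz, $\langle\hat f,h\rangle_\gamma\to0$ in probability.

On the other hand, applying (6) $\ell$ times gives $\langle q^\ell,h\rangle_\gamma\to\ell!$, and lower powers of $q$ are orthogonal to $h$. Thus $\langle f_{\mathsf{NN}},h\rangle_\gamma$ has a nonzero limit. By Lemma 2(a),
$$\big|\langle\hat f-f_{\mathsf{NN}},h\rangle_\gamma\big|\le\|\hat f-f_{\mathsf{NN}}\|_P\,\big(\mathbb E_\gamma[h^2/u_0]\big)^{1/2}\le C\,\|\hat f-f_{\mathsf{NN}}\|_P .$$
So $\|\hat f-f_{\mathsf{NN}}\|_P$ is bounded away from zero with probability tending to one, and Proposition 2 gives the gap. ∎
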